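# A TWO-CONSTANT CONVERGENCE CRITERION FOR A CLASS OF NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve Potra's semilocal theorem for Newton-like methods by separating the Lipschitz constant $2a$ of the derivative from the consistency constant $k\ge a$ of its approximation. We obtain a convergence criterion and error bounds under a splitting condition, which is automatic in real $\ell^1$ and in $\mathbb R^N$ with the sum or maximum norm. For monotone two-point schedules, which include the secant method and regula falsi, the criterion is also necessary for convergence on the whole class, and the a priori bound is attained at every step. For the secant method with $k=2a$, coincident starting points and a first step of length at most $b$, the bound on $2ab$ rises from $1/4$ to a threshold between $0.455$ and $0.456$.

## 1. Introduction

Consider an equation $f(x)=0$, where $f$ maps a convex subset $D$ of a Banach space $X$ into a Banach space $Y$. Suppose that an approximation $\delta f(x,y)\in L(X,Y)$ of the derivative can be formed from any two interior points. Starting from $x_{-1}$ and $x_0$, we iterate

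$$x_{n+1}=x_n-P_n^{-1}f(x_n),\qquad n=0,1,2,\ldots\tag{1}$$

The operator $P_0$ is $\delta f(x_0,x_{-1})$ or $\delta f(x_{-1},x_0)$, and we write $T_0=P_0^{-1}$. It is kept for $m$ steps, $1\le m\le\infty$. Afterwards

$$P_n\in\{\delta f(x_{p_n},x_{q_n}),\ \delta f(x_{q_n},x_{p_n})\},\qquad -1\le q_n\le p_n\le n,\quad n\ge m.\tag{2}$$

We call $(m,(p_n),(q_n))$ the *schedule* and put $(p_n,q_n)=(0,-1)$ for $n<m$. A schedule is *regular* if $q_n\ge0$ for $n\ge m$. It is a *monotone two-point schedule* if both sequences are nondecreasing, with $q_n<p_n$ and $p_n\ge1$ for $n\ge m$. The secant method ($m=1$, $p_n=n$, $q_n=n-1$) has both properties.

Potra [11, Theorem 1] studied nondecreasing schedules under the consistency condition

$$\|T_0(\delta f(x,y)-f'(z))\|\le k(\|x-z\|+\|y-z\|).\tag{3}$$

With $\|T_0f(x_0)\|\le b$ and $\|x_0-x_{-1}\|\le c$, his convergence condition is

$$kc+2\sqrt{kb}\le1.\tag{4}$$

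(His argument needs a regular schedule; see Section 3.) In terms of $k,b,c$ alone, (4) cannot be weakened. However, $k$ measures both the error of $\delta f$ and the nonlinearity of $f$. Condition (3) implies

$$\|T_0(f'(x)-f'(y))\|\le2a\|x-y\|\tag{5}$$

with $a=k$, but (5) often holds with a smaller $a$. For the usual difference Jacobians in the sum norm, $k$ can be as large as $2a$.

Two lines of earlier work are close to ours. Dennis [5] and Yamamoto [13] keep the Lipschitz constant apart from the approximation error; see also Schmidt [12] on consistent approximations. Argyros, George and Hilout [1]–[4] weaken the conditions for secant and frozen methods by means of center-Lipschitz constants and restricted domains. These works give sufficient conditions, obtained by majorizing the lengths of the steps.

We compare $(x_n)$ instead with an auxiliary sequence governed by $a$, and estimate the distance between the two. Under a splitting condition on $\delta f$, this gives a criterion for every schedule (Theorem 1). For monotone two-point schedules the criterion is exact and the a priori error bound is attained (Proposition 2). Without splitting we obtain, for regular schedules in every Banach space, an explicit condition that is strictly weaker than (4) when $a<k$ (Corollary 1).

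The auxiliary sequence is estimated by the Kantorovich majorant argument, as in [6] and [11]. Comparing a perturbed iteration with an unperturbed one is an old device of rounding error analysis [7]. The three-ball property used below is classical [8], [9]. Using fresh coordinates at each step of a worst-case example is familiar from complexity theory [10].

## 2. Convergence criterion and error estimates

**Definition 1.** Let $0<a\le k$, $b\ge0$, $c\ge0$ and $kc<1$. A triplet $(f,x_0,x_{-1})$, with its approximation $\delta f$, is of class $C(a,k,b,c)$ if:

- $c_1$) $f$ is Fréchet differentiable on the interior $\mathring D$ of $D$, and $\delta f:\mathring D\times\mathring D\to L(X,Y)$;
- $c_2$) $x_0,x_{-1}\in\mathring D$, $\|x_0-x_{-1}\|\le c$, $P_0$ has a bounded inverse $T_0$, and $\|T_0f(x_0)\|\le b$;
- $c_3$) (3) and (5) hold for all $x,y,z\in\mathring D$.

**Definition 2.** We say that $\delta f$ *splits* if for all $x,y,u,v\in\mathring D$ there is $Q\in L(X,Y)$ with

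$$\begin{gathered}\|T_0(Q-f'(u))\|\le a\|u-v\|,\qquad \|T_0(Q-f'(v))\|\le a\|u-v\|,\\ \|T_0(\delta f(x,y)-Q)\|\le k(\|x-u\|+\|y-v\|)+(k-a)\|u-v\|.\end{gathered}\tag{6}$$

The operator $Q$ is never computed. Proposition 1 lists cases in which it exists automatically.

Assume $kc+2\sqrt{ab}\le1$ and fix a schedule. When $n$ is understood we write $p=p_n$ and $q=q_n$. Put

$$t_{-1}=t_0=\frac{1-kc}{2a},\qquad d=\sqrt{t_0^2-b/a},\tag{7}$$

$$t_{n+1}=t_n-s_n,\qquad s_n=\frac{a(t_n^2-d^2)}{\mu_n},\qquad \mu_n=\begin{cases}1,&n<m,\\ a(t_p+t_q),&n\ge m.\end{cases}\tag{8}$$

By induction $2at_n\le\mu_n\le1$ and

$$\frac{t_n^2+d^2}{2t_n}\le t_{n+1}\le t_n-a(t_n^2-d^2).$$

Hence $(t_n)$ is positive and nonincreasing, with limit $d$. If $b>0$, then $t_n>d$ and $s_n>0$ for all $n\ge0$.

The second sequence begins with $w_{-1}=c$ and $w_n=0$ for $0\le n\le m$. For $n\ge m$ put

$$\begin{gathered}\Delta_n=t_q-t_p,\qquad \pi_n=k(\Delta_n+w_p+w_q),\qquad \gamma_n=\pi_n-a\Delta_n,\\ N_n=2at_q-\pi_n=\mu_n-\gamma_n,\qquad \beta_n=\begin{cases}0,&p=n,\\ 2a(t_p-t_n)+aw_n,&p<n.\end{cases}\end{gathered}\tag{9}$$

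As long as $N_n>0$, set

$$w_{n+1}=\frac{(\pi_n+\beta_n)w_n+\gamma_ns_n}{N_n}.\tag{10}$$

We call the schedule *admissible* for $(a,k,b,c)$ if

$$kc+2\sqrt{ab}\le1,\qquad N_n>0\ \text{ for all }n\ge m,\qquad w_n\to0.\tag{11}$$

If $k=a$ and the schedule is regular, then all $\gamma_n$ vanish and $w_n=0$ for $n\ge0$. In that case (11) reduces to (4).

**Theorem 1.** *Let $(f,x_0,x_{-1})\in C(a,k,b,c)$ and let the schedule be admissible. Assume that $\delta f$ splits, or else that $k=a$ and the schedule is regular. Assume also that the closed balls with center $x_1$ and radii $t_1-t_n+w_n$, $n\ge1$, lie in $\mathring D$, and that $f$ is defined and continuous at every point of the closed ball with center $x_1$ and radius $t_1-d$.*

*Then (1)–(2) is well defined and converges to a root $x^*$ of $f$, and*

$$\|x_n-x^*\|\le E_n:=t_n-d+w_n,\qquad n\ge0.\tag{12}$$

*Put $\tau_n=t_0-\|x_n-x_0\|$ and $\chi_n=k\|x_p-x_q\|+2a\|x_n-x_p\|$. Let $\rho_n\ge\|T_0f(x_n)\|$, and let $\lambda_n>0$ satisfy $\|(T_0P_n)^{-1}\|\le1/\lambda_n$. Then*

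$$\|x_n-x^*\|\le\frac{\rho_n}{a\big(\tau_n+\max\{d^2,\ \tau_n^2-\rho_n/a\}^{1/2}\big)}\qquad\text{whenever }\tau_n+d>0,\tag{13}$$

$$\|x_n-x^*\|\ge\frac{\big[(\lambda_n+\chi_n)^2+4a\lambda_n\|x_{n+1}-x_n\|\big]^{1/2}-\lambda_n-\chi_n}{2a}.\tag{14}$$

*One may take $\lambda_n=1$ for $n<m$, $\lambda_n=N_n$ for $n\ge m$, and*

$$\rho_{n+1}=\big(k\|x_p-x_q\|+a\|x_n-x_p\|+a\|x_{n+1}-x_p\|\big)\|x_{n+1}-x_n\|.\tag{15}$$

*Proof.* Put $F=T_0f$ and $A_n=T_0P_n$. Condition (3) at $z=x_0$, followed by (5), gives

$$\|I-F'(z)\|\le kc+2a\|z-x_0\|=1-2a(t_0-\|z-x_0\|).\tag{16}$$

Starting from $y_{-1}=y_0=x_0$, we construct points $y_n$ such that

$$\|y_n-y_{n-1}\|\le t_{n-1}-t_n,\qquad\|F(y_n)\|\le a(t_n^2-d^2),\qquad\|x_n-y_n\|\le w_n.\tag{17}$$

These inequalities hold for $n=0$, and the last one also holds for $n=-1$. Suppose that they hold up to $n$, with all points in $\mathring D$. Then, for $-1\le i\le j\le n$,

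$$\|y_i-y_j\|\le t_i-t_j,\qquad \|I-F'(y_j)\|\le1-2at_j.$$

For $n<m$ let $Q_n=I$. For $n\ge m$ choose $Q_n$ with

$$\|Q_n-F'(y_p)\|\le a\Delta_n,\qquad\|Q_n-F'(y_q)\|\le a\Delta_n,\qquad\|A_n-Q_n\|\le\gamma_n.\tag{18}$$

If $\delta f$ splits, apply (6) to $x_p,x_q$ and $y_p,y_q$, in the order used by $P_n$, and take $Q_n=T_0Q$. Under the other hypothesis $x_p=y_p$ and $x_q=y_q$, so $Q_n=A_n$ satisfies (18).

In all cases

$$\|I-Q_n\|\le1-\mu_n,\qquad\|Q_n-F'(y_n)\|\le\mu_n-2at_n.$$

For $n\ge m$, the first bound follows by inserting $F'(y_q)$ and the second by inserting $F'(y_p)$. Thus $Q_n$ is invertible, and $\sigma=-Q_n^{-1}F(y_n)$ has norm at most $s_n$.

Set $y_{n+1}=y_n+\sigma$. Since $y_1=x_1$, the assumption on the balls gives $y_{n+1}\in\mathring D$. Moreover,

$$\|F(y_{n+1})\|=\Big\|\int_0^1(F'(y_n+\theta\sigma)-Q_n)\sigma\,d\theta\Big\|\le(\mu_n-2at_n)s_n+as_n^2=a(t_{n+1}^2-d^2).$$

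It remains to prove the third inequality in (17). For $n<m$ we have $x_{n+1}=y_{n+1}$, so let $n\ge m$. By (3), $\|A_n-F'(y_j)\|\le\pi_n$ for $j=p,q$. Taking $j=q$ gives $\|I-A_n\|\le1-N_n$. Hence $A_n$ is invertible and $\|A_n^{-1}\|\le1/N_n$. With $z_\theta=y_n+\theta(x_n-y_n)$ we have

$$A_n(x_{n+1}-y_{n+1})=\int_0^1(A_n-F'(z_\theta))(x_n-y_n)\,d\theta-(A_n-Q_n)\sigma.\tag{19}$$

If $p=n$, then (3) gives

$$\|A_n-F'(z_\theta)\|\le k\big((1-\theta)w_n+\theta w_n+\Delta_n+w_q\big)=\pi_n.$$

If $p<n$, then inserting $F'(y_p)$ gives

$$\|A_n-F'(z_\theta)\|\le\pi_n+2a(t_p-t_n+\theta w_n).$$

The right side of (19) therefore has norm at most $(\pi_n+\beta_n)w_n+\gamma_ns_n$. Consequently $\|x_{n+1}-y_{n+1}\|\le w_{n+1}$, and $x_{n+1}\in\mathring D$. This completes the induction.

By (17), $(y_n)$ converges to a point $x^*$ with $\|y_n-x^*\|\le t_n-d$, and $F(x^*)=0$ by continuity. This proves (12), and $x_n\to x^*$ because $w_n\to0$.

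Now let $\varepsilon=\|x_n-x^*\|$. We have $t_0-\|x^*-x_0\|\ge\max\{d,\tau_n-\varepsilon\}$. Integrating (16) along the segment from $x^*$ to $x_n$ yields

$$\rho_n\ge\|F(x_n)\|\ge\psi(\varepsilon):=a\varepsilon\big(\tau_n+\max\{d,\tau_n-\varepsilon\}\big).$$

When $\tau_n+d>0$, the function $\psi$ is strictly increasing on $[0,\infty)$, and the right side of (13) equals $\psi^{-1}(\rho_n)$. This proves (13).

Finally, (3) and (5) give

$$\|A_n-F'(z)\|\le k\|x_p-x_q\|+2a\|z-x_p\|.$$

Integration from $x_n$ to $x_{n+1}$ justifies (15). Integration from $x^*$ to $x_n$ gives $\lambda_n\|x_{n+1}-x^*\|\le(\chi_n+a\varepsilon)\varepsilon$. Hence

$$\lambda_n\|x_{n+1}-x_n\|\le(\lambda_n+\chi_n)\varepsilon+a\varepsilon^2,$$

which is (14). □

The same induction gives an explicit condition that does not require splitting.

**Corollary 1.** *Let $(f,x_0,x_{-1})\in C(a,k,b,c)$, let the schedule be regular, and suppose that*

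$$k(c+2b)+2\sqrt{kb(kc+ab)}\le1.\tag{20}$$

*Put $\bar t_0=(1-kc)/(2k)$, $\bar t_1=\bar t_0-b$ and $\bar d=(\bar t_1^{\,2}-b(kc+ab)/k)^{1/2}$. For $n\ge1$ define $\bar t_{n+1}$ by (8), with $k,\bar t,\bar d$ in place of $a,t,d$. If $\mathring D$ contains the closed ball with center $x_1$ and radius $\bar t_1-\bar d$, then (1)–(2) converges to a root $x^*$, and $\|x_n-x^*\|\le\bar t_n-\bar d$ for $n\ge1$.*

*Proof.* By (20), $\bar t_1>0$ and $\bar d$ is real. By (16),

$$\|F(x_1)\|\le kcb+ab^2=k(\bar t_1^{\,2}-\bar d^{\,2}).$$

Thus (17) holds at $n=1$ with $k,\bar t,\bar d$ and $y_1=x_1$. The induction step uses the residual bound only at the current index. Since the triplet lies in $C(k,k,b,c)$, the induction continues from $n=1$ with $y_n=x_n$ and $Q_n=A_n$. □

For $a=k$, the left side of (20) equals $(\sqrt{kb}+\sqrt{kb+kc})^2$, and (20) is equivalent to (4). For $a<k$ and $b>0$ the left side is strictly smaller.

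**Proposition 1.** *For a triplet in $C(a,k,b,c)$, the approximation $\delta f$ splits in each of the following cases.*

*(i) $X$ is real $\ell^1$, or $\mathbb R^N$ with the sum norm or the maximum norm.*

*(ii) $X$ is arbitrary, and there is a map $M:\mathring D\times\mathring D\to L(X,Y)$ with $M(x,x)=f'(x)$ such that*

$$\|T_0(M(x,y)-M(u,v))\|\le a(\|x-u\|+\|y-v\|),$$

$$\|T_0(\delta f(x,y)-M(x,y))\|\le(k-a)\|x-y\|.$$

*In every Banach space, $\delta f$ splits once $k$ is replaced by $k+a$ in (6).*

*Proof.* (i) Condition (6) asks for a common point of three balls in $L(X,X)$, centered at $T_0f'(u)$, $T_0f'(v)$ and $T_0\delta f(x,y)$. By (3) and (5), the distance between any two centers is at most the sum of the corresponding radii. The operator norm is the supremum of the $\ell^1$ norms of the columns (of the rows, for the maximum norm). It therefore suffices to show that three pairwise intersecting closed balls in real $\ell^1$, of finite or infinite dimension, have a common point.

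Let their centers be $g_i$ and their radii $r_i$, and let $g$ be the coordinatewise median of the centers. Then $\|g_i-g_j\|=\|g_i-g\|+\|g-g_j\|$ for $i\ne j$. If $g$ lies in all three balls, we are done. Otherwise, say, $\|g-g_1\|>r_1$. The point of the segment $[g_1,g]$ at distance $r_1$ from $g_1$ is then within $\|g_1-g_j\|-r_1\le r_j$ of $g_j$, for $j=2,3$.

(ii) Take $Q=M(u,v)$ and use $\|x-y\|\le\|x-u\|+\|u-v\|+\|v-y\|$.

For the last assertion take $M(x,y)=\frac12(f'(x)+f'(y))$. Condition (3) at $z=x$ and $z=y$ gives $\|T_0(\delta f(x,y)-M(x,y))\|\le k\|x-y\|$. □

We now turn to the sharpness of (11) and (12).

**Proposition 2.** *Let $a,k,b,c$ be as in Definition 1, with $b>0$, and fix a monotone two-point schedule. There are a triplet in $C(a,k,b,c)$, with $D=X=Y$ equal to $\mathbb R$ or real $\ell^1$, and a choice of orders in (2), for which the following holds.*

*(i) If the schedule is admissible, then $\|x_n-x^*\|=E_n$ for every $n\ge0$.*

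*(ii) If it is not admissible, then either some $P_n$ is singular or $(x_n)$ does not converge to a root.*

*If $p_n$ is strictly increasing for $n\ge m$, the orders in (2) may be prescribed in advance.*

*Proof.* Suppose first that $kc+2\sqrt{ab}>1$. The function $f(x)=-b+(1-kc)x-ax^2$ has no real root. Take $x_0=0$, $x_{-1}=-c$ and $P_0=\delta f(x_0,x_{-1})=1$. At all other pairs take $\delta f(x,y)=\frac12(f'(x)+f'(y))$, which satisfies (3) by (5). At the initial pair, (3) follows from

$$|kc+2az|\le(k-a)c+a|z|+a|z+c|\le k(|z|+|z+c|).$$

From now on $kc+2\sqrt{ab}\le1$. Let $r$ be the first index $n\ge m$ with $N_n\le0$, and let $r=\infty$ if there is none. Then $w_n$ is defined for $n\le r$.

*The operator.* Take $\ell^1$ with unit vectors $e_i$ ($i\ge0$) and $u_j$ ($j\ge-1$). Define a symmetric bilinear map $B$ on the unit vectors as follows. For $0\le i\le n$,

$$B(e_i,e_n)=\begin{cases}2ae_n,&i<q_n,\\ a(e_n+e_{n+1}),&q_n\le i<p_n,\\ 2ae_{n+1},&p_n\le i\le n.\end{cases}$$

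For $j>m$,

$$B(e_i,u_j)=\begin{cases}2au_j,&i<q_{j-1},\\ 2au_{j+1},&p_j\le i<j,\end{cases}\qquad B(u_j,u_j)=2au_{j+1}\ \text{ if }p_j<j.$$

All values not determined by these formulas and symmetry are zero. Since the space is $\ell^1$, we have $\|B\|\le2a$.

Let $Le_n=e_n-kc\,e_{n+1}$ for $n<m$, and let $L$ multiply every other unit vector by $1-kc=2at_0$. Then $\|I-L\|\le kc$. Put

$$f(x)=-be_0+Lx-\tfrac12B(x,x),\qquad y_n=\sum_{0\le i<n}s_ie_i,\qquad x_n=y_n+w_nu_n\quad(-1\le n\le r).$$

Thus $x_0=0$, $x_{-1}=cu_{-1}$, and $f'(z)=L-B(z,\cdot)$ is $2a$-Lipschitz. The definitions give, for all $n\ge0$,

$$f'(y_n)e_n=\mu_ne_n-(\mu_n-2at_n)e_{n+1},\qquad B(e_n,e_n)=2ae_{n+1}.$$

Expanding $f(y_n+s_ne_n)$, we obtain by induction

$$f(y_n)=-a(t_n^2-d^2)e_n=-\mu_ns_ne_n.\tag{21}$$

For $0\le n\le m$ we have $x_n=y_n$. For $m<n\le r$, expanding $f(y_n+w_nu_n)$ gives

$$f(x_n)=-\mu_ns_ne_n+w_n\big(2at_{q_{n-1}}u_n-\beta_nu_{n+1}\big).\tag{22}$$

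*The approximation.* Set $P_0=\delta f(x_0,x_{-1})=I$. For $m\le n\le r$ let $P_n$ be $\delta f(x_p,x_q)$ if $n$ is even, and $\delta f(x_q,x_p)$ if $n$ is odd. For $m\le n<r$ prescribe the columns

$$\begin{aligned}P_ne_n&=\mu_ne_n-\gamma_nu_{n+1},\\ P_nu_{n+1}&=N_nu_{n+1},\\ P_nu_n&=2at_{q_{n-1}}u_n+\pi_nu_{n+1}\qquad(\text{only if }n>m).\end{aligned}\tag{23}$$

If $r<\infty$, prescribe also $P_ru_{r+1}=0$. Every column of any $\delta f(x,y)$ that has not been prescribed is taken from $\frac12(f'(x)+f'(y))$.

These prescriptions are compatible. A point $x_j$ with $j\ge1$ differs from all earlier points, because $s_{j-1}>0$. So no step $n\ge m$ uses the pair $(x_0,x_{-1})$. Two steps prescribe the same column only if they are consecutive. Consecutive steps use different ordered pairs, since their orders are opposite and $x_{q_n}\ne x_{p_{n+1}}$. If $p_n$ is strictly increasing, consecutive steps use different pairs in any order, so no alternation is needed.

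*Verification of (3).* For $P_0$, let $z'$ be $z$ with its $u_{-1}$ coordinate removed. Since $B(u_{-1},\cdot)=0$,

$$\|I-f'(z)\|\le kc+2a\|z'\|\le k(\|z-x_0\|+\|z-x_{-1}\|).$$

For the other operators we check (3) column by column. The unprescribed columns satisfy it by (5).

Fix a step $n$ with $m\le n\le r$. Let $J=\{e_i:q\le i<p\}$ and $J'=\{u_p,u_q\}$. The points $x_p$ and $x_q$ agree outside $J\cup J'$. Given $z$, let $R$ be the norm of the part of $z-x_q$ outside $J\cup J'$, and let $\xi$ be the sum of the coordinates of $z$ in $J$. Then

$$\|z-x_p\|+\|z-x_q\|\ge2R+|\xi|+|\xi-\Delta_n|+w_p+w_q\ge2R+\pi_n/k.\tag{24}$$

Let $v=u_{n+1}$, or let $v=u_n$ with $m<n<r$. By monotonicity of the schedule, $B(\cdot,v)$ vanishes on $J\cup J'$. Hence $\|f'(z)v-f'(x_q)v\|\le2aR$. Also

$$f'(x_q)u_{n+1}=2at_qu_{n+1},\qquad f'(x_q)u_n=2at_{q_{n-1}}u_n.$$

It follows that $\|P_nv-f'(x_q)v\|\le\pi_n$; for $n=r$ this is the inequality $N_r\le0$. Thus $\|P_nv-f'(z)v\|\le\pi_n+2aR$, which suffices by (24).

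For the column $e_n$, we have $f'(x_q)e_n=2at_qe_n$. The map $B(\cdot,e_n)$ equals $a(e_n+e_{n+1})$ on $J$ and vanishes on $J'$. Therefore

$$P_ne_n-f'(z)e_n=a(\xi-\Delta_n)e_n+a\xi e_{n+1}-\gamma_nu_{n+1}+h,\qquad\|h\|\le2aR.$$

Here $\gamma_n=(k-a)\Delta_n+k(w_p+w_q)$ and $\Delta_n\le|\xi|+|\xi-\Delta_n|$. So the norm is at most $k$ times the middle term of (24). The triplet therefore belongs to $C(a,k,b,c)$.

*The iterates.* For $n<m$, (21) gives $x_{n+1}=x_n-f(x_n)$. For $m\le n<r$, formulas (10) and (21)–(23) give

$$P_n(x_{n+1}-x_n)=P_n(s_ne_n+w_{n+1}u_{n+1}-w_nu_n)=-f(x_n).$$

Moreover $\|I-P_n\|\le1-N_n<1$, by (3) and (16) at $z=y_q$. So the points $x_n$ are the iterates of (1)–(2).

If $r<\infty$, then $P_r$ is singular. If $r=\infty$ and $w_n\not\to0$, the sequence diverges, since $\|x_{n+1}-x_n\|\ge w_n$. In the remaining case the schedule is admissible, $x^*=\sum s_ie_i$, and $\|x_n-x^*\|=t_n-d+w_n$. □

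These examples split by Proposition 1(i). Combining them with Theorem 1 gives the following.

**Corollary 2.** *Let $b>0$ and fix a monotone two-point schedule. The process (1)–(2) is well defined and converges to a root, for every choice of orders and every triplet in $C(a,k,b,c)$ with $D=X$ and splitting $\delta f$, if and only if (11) holds. In that case the largest possible error at step $n$ is exactly $E_n$.*

In particular, for these schedules, any sufficient condition for (1)–(2) that depends only on $a,k,b,c$ implies (11). Any a priori error bound that depends only on these constants is at least $E_n$.

## 3. Comments

We discuss some special cases and compare them with earlier results.

**$a_1$) The case $k=a$.** For regular schedules, Theorem 1 gives the convergence condition and the upper bounds of [11, Theorem 1]. We have left out only the degenerate case $kc=1$, in which (4) forces $f(x_0)=0$. Two points in the printed statement of that theorem need correction.

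First, its proof uses $\|x_q-x_0\|\le t_0-t_q$, which fails for $q=-1$ when $c>0$. The theorem itself can then fail. Take

$$k=a=1,\quad b=\tfrac1{16},\quad c=\tfrac12,\qquad f(x)=\tfrac x2-\tfrac1{16},\qquad x_0=0,\quad x_{-1}=-\tfrac12.$$

Let $\delta f$ equal $1$ on the pair $\{0,-\frac12\}$, $0$ on the pair $\{\frac1{16},-\frac12\}$, and $\frac12$ elsewhere. Then (3) and (4) hold, but $(p_1,q_1)=(1,-1)$ gives $P_1=0$. Our initial value $w_{-1}=c$ accounts for this effect. For regula falsi ($p_n=n$, $q_n=-1$) with splitting $\delta f$, Corollary 2 supplies the exact condition.

Second, take $k=a$ and $\lambda_n=a(2t_0-\|x_p-x_0\|-\|x_q-x_0\|)$. Then (14) is the lower bound that the argument in [11] yields. Formula (12) of [11] has $-\chi_n$ in place of $\chi_n$, and is false in that form. Indeed, apply the secant method to $f(x)=x+\eta x^2-\frac14$ with $x_0=x_{-1}=0$ and $k=a=1$. As $\eta\to0$, the printed lower bound for $|x_1-x^*|$ is asymptotic to $\frac32|x_2-x_1|$, while the error is asymptotic to $|x_2-x_1|$.

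**$a_2$) A finite test for the secant method.** Suppose that $d>0$, that $N_j>0$ for $1\le j<n$, and that

$$K:=2k\max\{E_{n-1},E_n\}<ad.\tag{25}$$

Then the secant schedule is admissible. To see this, note that

$$\pi_n=k(E_{n-1}+E_n)-2k(t_n-d),\qquad \mu_n(t_{n+1}-d)=a(t_n-d)(t_{n-1}-d).$$

We also have $2ad-K\le N_n\le\mu_n$ and $s_n\le t_n-d$. Hence (10) gives

$$N_nE_{n+1}\le\pi_nw_n+\big(\pi_n+a(t_n-d)\big)(t_n-d)\le KE_n.$$

By induction, all later $N_j$ are positive and $E_j$ decreases at least by the factor $K/(2ad-K)<1$ at each step. Conversely, if $d>0$ and (11) holds, then (25) holds for all large $n$.

**$a_3$) Difference Jacobians.** Let $D=X=\mathbb R^N$ with the sum norm. In the classical coordinatewise divided difference, and in the forward difference Jacobian with increment $y-x$, column $j$ is an average of $\partial_jf$ over points of the box with opposite corners $x$ and $y$. Every point of that box lies within $\|x-z\|+\|y-z\|$ of $z$. So (5) implies (3) with $k=2a$, and $\delta f$ splits by Proposition 1.

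Take the secant method with $c=0$, and scale so that $2a=k=1$. Condition (4) requires $b\le0.25$. For $b=0.455$ we have $d=0.3$, and (8)–(10) give the following rounded values.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $t_n$ | 0.5450 | 0.4110 | 0.3284 | 0.3043 | 0.3002 | 0.3000 |
| $w_n$ | 0 | 0.0559 | 0.0585 | 0.0714 | 0.0665 | 0.0583 |
| $N_n$ | 0.5450 | 0.3551 | 0.2140 | 0.1743 | 0.1623 | 0.1752 |

Since $\max\{E_5,E_6\}<0.067<0.075$, test (25) holds. For $b=0.456$ one finds $w_6\approx0.084$, $w_7\approx0.100$, $w_8\approx0.165$, and then $N_9<0$. The classes increase with $b$. By Corollary 2, the exact threshold for $2ab$ therefore lies between $0.455$ and $0.456$. Beyond $1/2$ a root need not exist.

Separating the constants is not enough to reach this value. Majorizing the step lengths with both constants leads to

$$S_{n+1}=\frac{S_n(S_{n-1}+S_n/2)}{1-S_0-\dots-S_n},\qquad S_{-1}=0,\quad S_0=b,$$

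whose denominator becomes negative already for $b=0.41$.

Center-Lipschitz constants of $\delta f$ need not help either. On $\mathbb R^2$ write $x=(x',x'')$, and let $f(x)=x+(2ax'x'',0)-g$ with $\|g\|=b$ and $x_0=x_{-1}=0$. The coordinatewise divided difference satisfies

$$\|\delta f(x,y)-\delta f(u,v)\|=2a\max\{|x'-u'|,\ |y''-v''|\}.$$

Its Lipschitz and center-Lipschitz constants both equal $2a$ on every neighborhood of $x_0$. The divided difference of the scalar function $-b+x-2ax^2$ has the same constants, and this function has no root when $2ab>1/4$. Thus no criterion based only on those constants and on $b,c$ covers the example beyond $2ab=1/4$. Theorem 1 covers it up to $0.455$. When the center constants are smaller than the full ones, the results of [1]–[4] use information that we do not, and we do not claim to contain them.

**$a_4$) The secant method for extreme values of $k/a$.** Let $c=0$, fix $k$ and $b$ with $kb<1$, and let $a\to0$. Then $N_1=1-kb>0$, $E_1$ and $E_2$ are $O(a)$, and $ad\to\frac12$. So (25) holds at $n=2$ for small $a$. If $kb\ge1$, then $N_1\le0$. The threshold for $b$ therefore tends to $1/k$, four times the value allowed by (4).

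At the other extreme, let $k=(1+\epsilon)a$ with $0<\epsilon\le10^{-2}$. Put $\ell=\lfloor1/(5\sqrt\epsilon)\rfloor$, and let $\Phi_j$ be the Fibonacci numbers with $\Phi_0=\Phi_1=1$. Then the secant schedule is admissible whenever

$$0<4ab\le(1-kc)^2\big(1-9\Phi_\ell^{-2}\big).\tag{26}$$

Relative to the existence bound $4ab\le(1-kc)^2$, condition (4) loses the factor $1/(1+\epsilon)$. The loss in (26) is exponentially small in $\epsilon^{-1/2}$.

To prove that (26) suffices, suppose that $w_j\le\omega t_j$ for $j=n-1,n$, where $\omega\le\sqrt\epsilon$. Put $g=\epsilon+(1+\epsilon)\omega$. Then

$$\gamma_n\le g\mu_n,\qquad N_n\ge(1-g)\mu_n>0,\qquad s_n\le\frac{at_n^2}{\mu_n},\qquad t_{n+1}\ge\frac{at_nt_{n-1}}{\mu_n}.$$

The numerator in (10) is at most

$$at_n\big[\omega\Delta_n+gt_n+g\omega(t_n+t_{n-1})\big]\le at_nt_{n-1}\,g(1+2\omega).$$

Since $g\le\omega+1.1\epsilon\le1.11\sqrt\epsilon$, we obtain

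$$\frac{w_{n+1}}{t_{n+1}}\le g+\frac{g(2\omega+g)}{1-g}\le\omega+5\epsilon.$$

By induction $w_n\le5(n-1)\epsilon\,t_n\le t_n/10$ for $1\le n\le\ell+1$.

The second identity in $a_2$) gives

$$\frac1{t_{n+1}-d}\ge\frac1{t_n-d}+\frac1{t_{n-1}-d}.$$

Hence $t_\ell-d\le t_0/\Phi_\ell$, which is at most $d/3$ by (26). Therefore $E_\ell,E_{\ell+1}\le7d/15$, and (25) holds at $n=\ell+1$.

**$a_5$) Limits of the sharpness statements.** We do not know whether splitting can be omitted from Theorem 1 in an arbitrary Banach space. When a pair $(p_n,q_n)$ is repeated, Proposition 2 uses the freedom in (2) to alternate its order. If a single operator other than $P_0$ is kept for several steps, we have proved only that (11) is sufficient. Finally, as in [11], $\delta f$ is not required to satisfy the secant equation. A particular difference formula may therefore converge beyond the threshold for the whole class.

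## REFERENCES

[1] Argyros, I.K. "New sufficient convergence conditions for the secant method", Czechoslovak Math. J. 55 (2005), 175–187.

[2] Argyros, I.K. and George, S. "Unified convergence analysis of frozen Newton-like methods under generalized conditions", J. Comput. Appl. Math. 347 (2019), 95–107.

[3] Argyros, I.K. and George, S. "Extending the solvability of equations using secant-type methods in Banach space", J. Numer. Anal. Approx. Theory 50 (2021), 97–107.

[4] Argyros, I.K. and Hilout, S. "Weaker convergence conditions for the secant method", Appl. Math. 59 (2014), 265–284.

[5] Dennis, J.E. "Toward a unified convergence theory for Newton-like methods". In *Nonlinear Functional Analysis and Applications*, L.B. Rall, Ed. (New York: Academic Press, 1971).

[6] Ferreira, O.P. and Svaiter, B.F. "Kantorovich's majorants principle for Newton's method", Comput. Optim. Appl. 42 (2009), 213–229.

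[7] Lancaster, P. "Error analysis for the Newton-Raphson method", Numer. Math. 9 (1966), 55–68.

[8] Lima, Å. "Intersection properties of balls in spaces of compact operators", Ann. Inst. Fourier 28, 3 (1978), 35–65.

[9] Lindenstrauss, J. *Extension of Compact Operators*, Mem. Amer. Math. Soc. 48 (1964).

[10] Nemirovsky, A.S. and Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization* (New York: Wiley, 1983).

[11] Potra, F.-A. "Sharp error bounds for a class of Newton-like methods", Libertas Math. 5 (1985).

[12] Schmidt, J.W. "Regula-falsi-Verfahren mit konsistenter Steigung und Majorantenprinzip", Period. Math. Hungar. 5 (1974), 187–193.

[13] Yamamoto, T. "A convergence theorem for Newton-like methods in Banach spaces", Numer. Math. 51 (1987), 545–557.
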